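\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\B}{\mathcal B}
\newcommand{\bN}{\mathbf N}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Separating imprecision from inseparability in the prediction of
recurrent events: the exact minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouaziz (2023) proposed a criterion for assessing predictions of the expected cumulative number of recurrent events. Given a consistent estimator of the censoring distribution, it converges to the sum of an imprecision term, which is the mean squared distance between the model and the truth, and an unknown inseparability term. We construct a criterion that converges to the imprecision term alone, uniformly in time. It allows for a terminal event, covariate-dependent censoring and external time-dependent covariates with arbitrary dependence over time. When the rate functions and the at-risk density have smoothness $s$ in $d$ covariates, its error is of order $n^{-1/2}$ if $s\geq d/4$, and of order $(n^3\log n)^{-s/(2s+d)}$ if $s<d/4$. We prove that both rates are minimax, including the logarithmic factor. The second is polynomially slower than the classical rate $n^{-4s/(4s+d)}$ for quadratic functionals. This loss already occurs without censoring, for a covariate that changes value once and has known marginal distributions.
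\end{abstract}

\section{Introduction}

Hospital readmissions, infections and relapses can affect one patient many times. Their burden is commonly summarised by the expected number of events up to a given time, conditionally on covariates. This quantity remains meaningful when death stops the process~\cite{CL}, and it can be studied through rate models, which leave the dependence between the events of a patient unspecified~\cite{LWYY}. Once a model has been fitted, one would like to know how far its predictions lie from the true expected number.

For a single censored event, predictions are usually assessed with the Brier score~\cite{Graf,GS}. A related criterion for the restricted mean survival time is studied in~\cite{CPB}. Bouaziz~\cite{Bou} introduced a criterion for recurrent events and proved that it converges to the sum of an imprecision term and an inseparability term (his Propositions~1 and~2). No rate of convergence is given. The inseparability term is unknown and dominates in his simulations, so he recommends subtracting the criterion of a reference model. This ranks the models, but it does not say whether the best of them is close to the truth. Later work provides doubly robust or efficient estimators of marginal means~\cite{Baer} and of regression parameters~\cite{CS} for recurrent events. These results do not cover the imprecision term, which is a quadratic functional of the conditional mean.

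For quadratic functionals of an $s$-smooth function of $d$ variables, the classical minimax rate is $n^{-1/2}$ when $s\geq d/4$ and $n^{-4s/(4s+d)}$ otherwise. See~\cite{BR,BM} for densities, and~\cite{RLTV,RTLV} for regression with a smooth enough design density. Other rates arise for the related problem of estimating a constant residual variance~\cite{SGWH,AL}. In all these works the covariates do not vary with time.

The aim of this paper is to estimate the imprecision term itself, with external time-dependent covariates as in~\cite{Bou}, and to determine how well this can be done. We show that the minimax rate is
\begin{align}\label{eq:rate}
r_n=\begin{cases} n^{-1/2}&\text{if } s\geq d/4,\\ (n^3\log n)^{-s/(2s+d)}&\text{if } s<d/4.\end{cases}
\end{align}
The upper and lower bounds agree up to constants for every $s>0$ and $d\geq1$. We know of no earlier problem with the second rate.

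Several of our tools are borrowed. The first-order correction is augmented inverse probability weighting~\cite{RR,Baer}, and smoothing in the covariate but not in time goes back at least to~\cite{MK}. Unbiased estimation of the terms of a Taylor expansion, with a constraint on products of resolutions, is used in~\cite{KP,RLTV}. Undersmoothing on separate folds is used in~\cite{NR,MBKW}. The lower bound compares two mixtures, as in~\cite{BM,RTLV}, and splits the sample into small clusters of design points, as in~\cite{SGWH}. Two ingredients are, to our knowledge, new. The upper bound averages about $\log n$ nearly uncorrelated corrections that have the same order of bias. The lower bound couples two values of the covariate over about $\log n$ scales, so that the information in an individual's own events cancels between neighbouring scales.

In Section~\ref{sec:crit}, we describe the framework and build the criterion. The main results are stated in Section~\ref{sec:theo}. In Section~\ref{sec:brier}, we specialise them to the Brier score. Section~\ref{sec:conc} discusses their limits, and the Appendix contains the proofs.

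\section{A prediction criterion without inseparability term}\label{sec:crit}

\subsection{The general framework}

Time is scaled so that the study ends at $1$. The external covariate $X=(X(t))_{0\le t\leq1}$ has c\`adl\`ag paths in $[0,1]^d$ and, as in~\cite{Bou}, is observed over the whole study. Let $N^*$ count the recurrent events, let $T^*$ be the terminal event and let $C$ be the censoring time. Put $T=T^*\wedge C$, $Y(t)=I(T\geq t)$ and $\bN=(N,N^T,N^C)$, where
\[
N(t)=N^*(t\wedge T),\quad N^T(t)=I(T\leq t,\,T^*\leq C),\quad N^C(t)=I(T\leq t,\,C<T^*).
\]
We observe $n$ independent copies of $(X,Y,\bN)$. Let $\lambda=(\lambda^N,\lambda^T,\lambda^C)$ collect the rate of the recurrent events and the hazards of $T^*$ and $C$, and let $\Lambda(t)=\int_0^t\lambda(u,X(u))du$. We use the rate model and independent censoring only through the relations
\begin{align}\label{eq:model}
\P[T\geq t\mid X]=e^{-\Lambda^T(t)-\Lambda^C(t)},\qquad
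\E[d\bN(t)\mid X]=\P[T\geq t\mid X]\,d\Lambda(t).
\end{align}
The expected cumulative number of recurrent events is then
\begin{align}\label{eq:mustar}
\mu^*(t\mid X)=\int_0^te^{-\Lambda^T(u)}d\Lambda^N(u).
\end{align}
The situation without terminal event is the case $\lambda^T=0$. We often omit the argument $X$.

\begin{assum}\label{as:1}
Relations~\eqref{eq:model} hold and, for a constant $L\geq1$,
\begin{enumerate}
\item $N(1)$, $\lambda^N$, $\lambda^T$ and $\lambda^C$ are bounded by $L$,
\item for every $t$, $X(t)$ has a density with values in $[1/L,L]$.
\end{enumerate}
\end{assum}

Define the at-risk density $q$ by $q(t,x)dx=\P[T\geq t,\,X(t)\in dx]$. It takes values in $[e^{-2L}/L,L]$. For $s>0$, let $\mathcal C^s(L)$ be the set of functions on $[0,1]^d$ that are bounded by $L$ and, on every cube of any side $h$, are uniformly within $Lh^s$ of a polynomial of degree at most $\lfloor s\rfloor$. This is a ball of the H\"older--Zygmund space, which is the usual H\"older space when $s$ is not an integer~\cite{Tri}.

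\begin{assum}\label{as:2}
For every $t$, the function $q(t,\cdot)$ and the three components of $(q\lambda)(t,\cdot)$ belong to $\mathcal C^s(L)$.
\end{assum}

H\"older--Zygmund spaces are algebras, so Assumption~\ref{as:2} holds for some $L$ whenever $q$ and $\lambda$ are $s$-smooth in $x$, uniformly in $t$. We write $\mathcal P_s$ for the set of laws satisfying both assumptions. No smoothness in time is required, and the dependence between the values of $X$ at different times is unrestricted.

For a right-continuous function $f$ on $[0,1]$, let $\|f\|_v$ be $|f(0)|$ plus the total variation of $f$. The class $\mathcal M$ of prediction models consists of all measurable $\mu(t\mid X)$ that are right-continuous in $t$ and satisfy $\|\mu(\cdot\mid X)\|_v\leq L$. The last condition holds for every nondecreasing prediction with values in $[0,L]$. No regularity in $X$ is needed. The theoretical criterion of~\cite{Bou} and its decomposition are
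\begin{align}\label{eq:dec}
\MSE(t,\mu)=\E\Big[\Big(\int_0^te^{\Lambda^C}dN-\mu(t\mid X)\Big)^2\Big]=\Imp(t,\mu)+A(t),
\end{align}
where the inseparability term $A(t)$ does not depend on $\mu$, and
\[
\Imp(t,\mu)=\E\big[(\mu^*(t\mid X)-\mu(t\mid X))^2\big]
\]
is the quantity that we want to estimate.

\subsection{A corrected loss and its bias}

Define
\begin{align}
W(t)&=\int_0^te^{\Lambda^C}dN+\int_0^t\Big\{\int_0^ve^{\Lambda^T+\Lambda^C}(dN^C-Yd\Lambda^C)\Big\}d\mu^*(v),\nonumber\\
\varphi(t)&=\big(\mu^*(t)-\mu(t)\big)\big(2W(t)-\mu^*(t)-\mu(t)\big).\label{eq:phi}
\end{align}
By~\eqref{eq:model}, $\E[\varphi(t)]=\Imp(t,\mu)$. Suppose that $\Lambda$ is replaced by $\Lambda-\Delta$ in~\eqref{eq:mustar} and~\eqref{eq:phi}. We show in the Appendix that the conditional mean of $\varphi$ then changes by $-\B(\Delta,\Delta)$, up to third-order terms, where
\begin{align}
\B(\Delta,\Delta')(t)&=(\ell\Delta)(t)\,(\ell\Delta')(t)\nonumber\\
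&\quad+2\big(\mu^*(t)-\mu(t)\big)\Big\{\int_0^t\Delta^Cd(\ell\Delta')+\int_0^t\Big(\int_0^v\Delta^Td\Delta'^{C}\Big)d\mu^*(v)\Big\},\label{eq:B}\\
(\ell\Delta)(t)&=\int_0^te^{-\Lambda^T}(d\Delta^N-\Delta^Td\Lambda^N).\nonumber
\end{align}
Our criterion estimates both $\varphi$ and this bilinear term.

\subsection{The empirical criterion}\label{sec:est}

Let $k_0=\lceil n^{1/d}\rceil$. The grid of level $j\geq0$ divides $[0,1]^d$ into $K_j=(2^jk_0)^d$ equal cubes. Let $\Pi_j$ be the orthogonal projection in $L^2(dx)$ onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube, and let $\pi_j$ be its kernel. From a fold $F$ of the sample we compute
\[
\wh q_j(u,x)=\frac1{|F|}\sum_{i\in F}\pi_j(x,X_i(u))Y_i(u),\qquad
\wh\nu_j(du,x)=\frac1{|F|}\sum_{i\in F}\pi_j(x,X_i(u))\,d\bN_i(u).
\]
Their means are $\Pi_jq$ and $\Pi_j(q\lambda)du$. Below they are always evaluated at $x=X(u)$, where $(X,Y,\bN)$ is an individual from a separate test fold.

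Two pilot folds use instead a grid whose side is of order $n^{-1/(2s+d)}$. From the first we compute $\bar q$, which is $\wh q$ truncated to $[e^{-2L}/L,L]$. From the second we compute $\bar\Lambda(t)$, which is $\int_0^td\wh\nu/\bar q$ truncated componentwise to $[0,L]$. We expand $1/q$ and the exponentials around these pilots:
\[
\wh Q=\frac1{\bar q}\sum_{l=0}^3\Big(1-\frac{\wh q_0}{\bar q}\Big)^l,\qquad
\wh\Lambda(t)=\int_0^t\wh Q\,d\wh\nu_0,\qquad
\wh{\mathcal E}(H)=e^{\bar H}\sum_{l=0}^3\frac{(\wh H-\bar H)^l}{l!}.
\]
Here $H$ is one of $-\Lambda^T$, $\Lambda^C$ and $\Lambda^T+\Lambda^C$, and $\bar H$, $\wh H$ are the same combinations of the components of $\bar\Lambda$, $\wh\Lambda$. Let $\wh\varphi$ and $\wh\B$ be obtained from~\eqref{eq:mustar}, \eqref{eq:phi} and~\eqref{eq:B} by replacing each $d\Lambda$ by $d\wh\Lambda$ and each $e^H$ by $\wh{\mathcal E}(H)$.

The error that remains in $\wh\Lambda$ can be estimated from other individuals, at any level $j$, or from the events of the test individual:
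\[
\wh\Delta_j(t)=\int_0^t\wh Q\,(d\wh\nu_j-\wh q_j\,d\wh\Lambda),\qquad
\wh\Delta_\infty(t)=\int_0^t\wh{\mathcal E}(\Lambda^T+\Lambda^C)(d\bN-Yd\wh\Lambda).
\]
The criterion $\wh\Imp(t,\mu)$ is the average over the test fold of $\wh\psi(t)$, where
\begin{align}\label{eq:psi}
\wh\psi=\wh\varphi+\frac1{J+1}\sum_{j=0}^J\Big\{\wh\B(\wh\Delta_j,\wh\Delta_\infty)+\wh\B(\wh\Delta_\infty,\wh\Delta_{J-j})-\wh\B(\wh\Delta_j,\wh\Delta_{J-j})\Big\}.
\end{align}
We take $J=0$ if $s\geq d/4$. Otherwise $J$ is the largest integer such that
\begin{align}\label{eq:J}
n^22^{dJ}\leq(n^3\log n)^{d/(2s+d)},
\end{align}
so that $J$ is of order $\log n$.

It remains to assign the folds. Substitute all the definitions into~\eqref{eq:psi}, write out the sums over $l$, and write powers as products. Do not expand the sum over $j$. \emph{Each occurrence of $\wh q$ or $\wh\nu$ in the resulting formula is computed from a fold of its own}, which is the same for all $j$. The total number of folds is thus an absolute constant. We give them equal sizes, of order $n$.

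\section{Theoretical results}\label{sec:theo}

The first result is the counterpart of Proposition~2 of~\cite{Bou}. The limit no longer contains $A(t)$, and no consistent estimator of the censoring distribution has to be supplied.

\begin{proposition}\label{p:1}
Under Assumption~\ref{as:1} alone, whichever $s>0$ is used to build the criterion, we have for every $\mu\in\mathcal M$
\[
\E\Big[\sup_{t\leq1}\big|\wh\Imp(t,\mu)-\Imp(t,\mu)\big|\Big]\to0\quad\text{as } n\to\infty.
\]
If $\wh\mu\in\mathcal M$ is an estimator, possibly computed from the same data, such that $\sup_{t,X}|\wh\mu-\mu|\to0$ in probability, then $\sup_{t\leq 1}|\wh\Imp(t,\wh\mu)-\Imp(t,\mu)|\to0$ in probability.
\end{proposition}

The next two propositions form our main result. Recall the rate $r_n$ from~\eqref{eq:rate}.

\begin{proposition}\label{p:2}
For all $s>0$, $d\geq1$ and $L\geq1$, there is a constant $c_1$ such that, for $n$ large enough,
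\[
\sup_{P\in\mathcal P_s}\ \sup_{\mu\in\mathcal M}\ \E\Big[\sup_{t\leq1}\big|\wh\Imp(t,\mu)-\Imp(t,\mu)\big|\Big]\leq c_1r_n.
\]
\end{proposition}

\begin{proposition}\label{p:3}
Let $\mu^\circ(t\mid X)=t/2$. For all $s>0$, $d\geq1$ and $L\geq1$, there is a constant $c_2>0$ such that, for $n$ large enough, every estimator $\wh I$ based on the sample satisfies
\[
\sup_{P\in\mathcal P_s}\E\big|\wh I-\Imp(1,\mu^\circ)\big|\geq c_2r_n.
\]
The same bound holds for the estimation of $A(1)$. The supremum can be restricted to laws with no censoring and no terminal event, for which $N(1)\leq1$, each $X(t)$ is uniform and $X$ changes value only at time $1/2$.
\end{proposition}

The rate for $s<d/4$ can be read from~\eqref{eq:psi}. Each term of the sum combines two grids, and the product $\mathcal K=K_jK_{J-j}$ of their sizes does not depend on $j$. Each term leaves a bias of order $\mathcal K^{-s/d}$ and contributes a variance of order $\mathcal K/n^3$. Averaging the $J+1$ terms divides the variance by a factor of order $\log n$, and~\eqref{eq:J} balances bias and variance.

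Proposition~\ref{p:2} is uniform in $\mu$. It therefore applies, conditionally, to any $\wh\mu\in\mathcal M$ fitted on an independent training sample, whether or not $\wh\mu$ converges. By~\eqref{eq:dec}, the difference $\wh\Imp(t,\mu_0)-\wh\Imp(t,\mu)$ estimates the theoretical score of~\cite{Bou} against a reference model $\mu_0$ with error $O(r_n)$, uniformly in $t$. Finally, whenever the empirical criterion $\wh\MSE$ of~\cite{Bou} is consistent, $\wh\MSE-\wh\Imp$ is consistent for the inseparability term.

The proofs are given in Sections~\ref{sec:p1}, \ref{sec:p2} and~\ref{sec:p3}.

\section{Link with the Brier score}\label{sec:brier}

Our assumptions allow $N=N^T$ and $\lambda^N=\lambda^T$, which is the case of a single event per individual. Then $\mu^*=1-S$, where $S$ is the conditional survival function. For a survival prediction $S_0$, the Brier score decomposes as follows (see~\cite{Graf,GS}):
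\[
\E\big[(I(T^*>t)-S_0(t\mid X))^2\big]=\Imp(t,1-S_0)+\E\big[S(t\mid X)(1-S(t\mid X))\big].
\]
Propositions~\ref{p:1} and~\ref{p:2} thus provide an estimator of the imprecision part of the Brier score, with time-dependent covariates and covariate-dependent censoring. We do not claim that $r_n$ is optimal in this submodel when $s<d/4$, because the laws used for Proposition~\ref{p:3} do not belong to it.

\section{Conclusion}\label{sec:conc}

The two terms in the decomposition of~\cite{Bou} can be separated, and the exact minimax rate for the imprecision term is~\eqref{eq:rate}. A prediction model can therefore be assessed without a reference model. One can also estimate the relative gain $1-\Imp(t,\mu)/\Imp(t,\mu_0)$ when its denominator is positive. Unlike the relative score discussed in the conclusion of~\cite{Bou}, this ratio does not involve the inseparability term.

Our assumptions and those of~\cite{Bou} are not nested. We do not assume a uniformly consistent censoring estimator. In exchange, we require bounded rates that act through the current value of the covariate, covariate densities bounded above and below, and predictions of bounded variation in time. The criterion depends on $s$ and $L$ and uses many folds. It is designed to establish the optimal rate, and we have not studied its numerical performance. Adaptation to $s$ remains open, as does the optimal rate for $s<d/4$ when the events are known to form a Poisson process given $X$.

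\section{Appendix: proofs of the upper and lower bounds}

The notations $\lesssim$ and $O(\cdot)$ hide constants that depend only on $s$, $d$ and $L$. We write $\bar\E$ for the expectation given the two pilot folds. We use repeatedly that $\|f\|_\infty\leq\|f\|_v$, $\|fg\|_v\leq2\|f\|_v\|g\|_v$ and $\|\int_0^\cdot f\,dg\|_v\leq\|f\|_\infty\|g\|_v$.

\subsection{Stochastic error and bias of the criterion}

Only Assumption~\ref{as:1} is used in this section.

\begin{lemma}\label{l:bv}
Let $g_1,\dots,g_m$ be i.i.d.\ right-continuous processes on $[0,1]$ with $\E\|g_1\|_v^2<\infty$. Then $\E\|m^{-1}\sum_i(g_i-\E g_i)\|_\infty^2\lesssim m^{-1}\E\|g_1\|_v^2$.
\end{lemma}

\begin{proof}
By symmetrisation, it suffices to bound $\sum_i\epsilon_ig_i$ for independent symmetric signs $\epsilon_i$, conditionally on the $g_i$. Let $V^2=\sum_i\|g_i\|_v^2$, let $v_i(t)$ be the variation of $g_i$ on $[0,t]$, and put $F=\sum_i\|g_i\|_vv_i$. Then $0\leq F\leq V^2$ and $\sum_i(g_i(t)-g_i(t'))^2\leq|F(t)-F(t')|$. Hence $[0,1]$ is covered by $1+V^2/\epsilon^2$ balls of radius $\epsilon$ in the sub-Gaussian metric of the process. The chaining bound~\cite[Theorem~2.2.4]{vdVW} shows that the $L^2$ norm of its supremum is at most a constant times $V+\int_0^V\{\log(2+V^2/\epsilon^2)\}^{1/2}d\epsilon\lesssim V$.
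\end{proof}

Let $\kappa_j(x,y)$ equal $K_j$ if $x$ and $y$ lie in the same cube of level $j$, and $0$ otherwise. Then $|\pi_j|\lesssim\kappa_j$. Define $q^+_j$ and $\nu^+_j$ like $\wh q_j$ and $\wh\nu_j$, with $\kappa_j$ in place of $\pi_j$ and $N^+=N+N^T+N^C$ in place of $\bN$. For a path $x$, an \emph{elementary integral} is a family, indexed by $j\geq0$, of the form
\[
\Gamma_j(x)=\int_0^1q^+(u,x(u))\cdots q^+(u,x(u))\,\nu^+(du,x(u)).
\]
It has a bounded number of factors, possibly $\nu^+$ alone, computed from distinct folds. One designated factor has level $j$ and the others have level $0$.

\begin{lemma}\label{l:el}
For all paths $x,x'$, we have $\E\Gamma_j(x)\lesssim1$ and $\E[\Gamma_j(x)\Gamma_k(x')]\lesssim2^{d(j\wedge k)}$. If one of the folds is reduced to a single individual, then $\E[\Gamma_j(X)\Gamma_k(X')]\lesssim2^{d(j\wedge k)}$, where $X$ and $X'$ are new independent copies of the covariate.
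\end{lemma}

\begin{proof}
Both $q_j^+(u,x(u))$ and $\int_0^1\nu_j^+(du,x(u))$ are fold averages of i.i.d.\ nonnegative variables that are $O(K_j)$ and have mean $O(1)$. The product of two such averages, at levels $j$ and $k$, therefore has mean $O(1+K_{j\wedge k}/n)=O(2^{d(j\wedge k)})$. The first two bounds follow by taking expectations over the $q^+$ factors and then over $\nu^+$.

Now let one fold consist of individual $i$ only. Take the expectation over the $q^+$ factors from the other folds, which gives a factor $O(2^{d(j\wedge k)})$. It remains to show that the rest of the integral, averaged over $X$, has bounded second moment. If $i$ belongs to the factor $\nu^+$, of some level $a$, this average is at most $L\int_0^1\int\kappa_a(y,X_i(u))dy\,dN_i^+(u)\lesssim1$. If $i$ belongs to a factor $q^+$, two factors remain and one of them has level $0$. Since $\int\kappa_a(y,z)\kappa_0(y,z')dy=\kappa_0(z,z')$, the average is at most $L\int_0^1\nu_0^+(du,X_i(u))$. Its second moment is bounded by the first part.
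\end{proof}

\begin{lemma}\label{l:var}
Uniformly in $\mu\in\mathcal M$,
\[
\bar\E\Big[\sup_{t\leq1}\big|\wh\Imp(t,\mu)-\bar\E\,\wh\Imp(t,\mu)\big|^2\Big]\lesssim\frac{2^{dJ}}{n(J+1)}.
\]
\end{lemma}

\begin{proof}
The pilots and $1/\bar q$ are bounded. Hence, up to constants, $\|\wh\Lambda\|_v$ is at most a sum of boundedly many integrals $\Gamma_0(X)$, and $\|\wh\Delta_j\|_v$ is at most a sum of boundedly many integrals $\Gamma_j(X)$. The functions $\wh{\mathcal E}(H)$ appear only as integrands, so only their supremum norms matter. The counting processes of the test individual are bounded. It follows that, up to a constant, $\|\wh\psi\|_v$ is at most a sum of boundedly many terms
\[
\Theta(X)=\frac1{J+1}\sum_{j=0}^J\Gamma_j(X)\,\Gamma'_{J-j}(X)\prod_l\Gamma_0^{(l)}(X).
\]
In each term the elementary integrals use disjoint folds, and any of them may be replaced by $1$.

Order the non-pilot folds with the test fold last. Write $\wh\Imp-\bar\E\,\wh\Imp$ as a sum of martingale differences, one for each fold. The criterion is affine in the empirical measure of each fold. Given the earlier folds, each difference is therefore a centred average of i.i.d.\ processes $g_i$. Here $g_i$ is the conditional mean, given the earlier folds and individual $i$, of the criterion computed with the current fold reduced to $i$.

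For the test fold, $\bar\E\|g_i\|_v^2$ is bounded by a constant times a sum of terms $\E[\Theta(X)^2]$. For any other fold, Jensen's inequality gives the same with terms $\E[\Theta(X)\Theta(X')]$, in which that fold is reduced to $i$. Given the paths, the elementary integrals in $\Theta$ are independent. Apply the last bound of Lemma~\ref{l:el} to the one containing the reduced fold, if any, and the uniform bound to the others. In all cases,
\[
\bar\E\|g_i\|_v^2\lesssim\frac1{(J+1)^2}\sum_{j,k=0}^J2^{d(j\wedge k)}2^{d(J-j\vee k)}
=\frac{2^{dJ}}{(J+1)^2}\sum_{j,k=0}^J2^{-d|j-k|}\lesssim\frac{2^{dJ}}{J+1}.
\]
Lemma~\ref{l:bv} concludes the proof, since there are boundedly many folds, each of size of order $n$.
\end{proof}

To describe the bias, let $\epsilon_j=|\Pi_jq-q|+|\Pi_j(q\lambda)-q\lambda|$. Along the path $X$, define the bounded quantities
\[
\delta_j=\Big(\int_0^1\epsilon_j(u,X(u))^2du\Big)^{1/2},\qquad
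\zeta=\int_0^1\big\{|\bar q-q|^4(u,X(u))+|\bar\Lambda(u)-\Lambda(u)|^4\big\}du.
\]

\begin{lemma}\label{l:bias}
Uniformly in $\mu\in\mathcal M$,
\[
\big\|\bar\E[\wh\psi\mid X]-(\mu^*-\mu)^2\big\|_\infty\lesssim\zeta+\delta_0^3+\frac1{J+1}\sum_{j=0}^J(\delta_j\delta_{J-j}+\delta_j^3).
\]
\end{lemma}

\begin{proof}
The formula for $\wh\psi$ is affine in each occurrence of $\wh q$ or $\wh\nu$, and in the pair $(Y,\bN)$ of the test individual. These are independent given $X$ and the pilots. The conditional expectation is thus obtained by replacing each of them by its conditional mean. We mark the resulting quantities with a tilde. All integrands are now bounded, and all integrators have bounded densities.

The polynomial $z\mapsto\bar q^{-1}\sum_{l=0}^3(1-z/\bar q)^l$ is Lipschitz on bounded sets and equals $\{1-(1-q/\bar q)^4\}/q$ at $z=q$. Let $\wt\lambda=\wt Q\,\Pi_0(q\lambda)$, which is the density of $\wt\Lambda$. Then
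\begin{align}\label{eq:Q}
|q\wt Q-1|+|\lambda-\wt\lambda|\lesssim\epsilon_0+|\bar q-q|^4.
\end{align}
Hence $\Delta=\Lambda-\wt\Lambda$ satisfies $\|\Delta\|_v\lesssim\delta_0+\zeta$. By Taylor's formula, $|\wt{\mathcal E}(H)-e^{\wt H}|\lesssim|\bar\Lambda-\Lambda|^4+\|\Delta\|_v^4$, and the time integral of this bound is $O(\zeta+\delta_0^4)$. At this cost we replace every $\wt{\mathcal E}(H)$ by $e^{\wt H}$ from now on.

Put $a=e^{-\Delta^T}$, $b=e^{-\Delta^C}$ and $\wt\mu=\int_0^\cdot e^{-\wt\Lambda^T}d\wt\Lambda^N$. By~\eqref{eq:model},
\begin{align*}
\wt W(t)-\mu^*(t)&=\int_0^t(b-1)d\mu^*-\int_0^t\Big(\int_0^va\,db\Big)d\wt\mu(v)\\
&=\int_0^t(b-1)\,d(\mu^*-\wt\mu)-\int_0^t\Big(\int_0^v(a-1)\,db\Big)d\wt\mu(v).
\end{align*}
Moreover,
\[
\wt\varphi=(\wt\mu-\mu)(2\wt W-\wt\mu-\mu)=(\mu^*-\mu)^2-(\mu^*-\wt\mu)^2+2(\wt\mu-\mu)(\wt W-\mu^*).
\]
In the norm $\|\cdot\|_v$, the functions $a-1$, $b-1$ and $\mu^*-\wt\mu$ differ from $-\Delta^T$, $-\Delta^C$ and $\ell\Delta$ by $O(\|\Delta\|_v^2)$. Therefore
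\begin{align}\label{eq:first}
\wt\varphi=(\mu^*-\mu)^2-\B(\Delta,\Delta)+O(\zeta+\delta_0^3).
\end{align}

We turn to the correction. We have $d\wt\Delta_\infty=ab\,d\Delta$, and the density of $\wt\Delta_j$ is
\[
\wt Q\{\Pi_j(q\lambda)-\wt\lambda\,\Pi_jq\}=q\wt Q(\lambda-\wt\lambda)+O(\epsilon_j).
\]
With~\eqref{eq:Q}, this gives
\[
\|\wt\Delta_\infty-\Delta\|_v\lesssim\delta_0^2+\zeta,\qquad\|\wt\Delta_j-\Delta\|_v\lesssim\delta_j+\delta_0^2+\zeta.
\]
The bilinear map $\B$ is bounded for $\|\cdot\|_v$, and $\wt\B-\B$ has norm $O(\|\Delta\|_v)$. Let $k=J-j$. Up to $O(\zeta+\delta_0^3+\delta_j^3+\delta_k^3)$, the conditional mean of the $j$th brace in~\eqref{eq:psi} is thus
\[
\B(\wt\Delta_j,\Delta)+\B(\Delta,\wt\Delta_k)-\B(\wt\Delta_j,\wt\Delta_k)=\B(\Delta,\Delta)-\B(\Delta-\wt\Delta_j,\Delta-\wt\Delta_k).
\]
The last term is $O(\delta_j\delta_k+\zeta+\delta_0^3+\delta_j^3+\delta_k^3)$. Averaging over $j$ and adding~\eqref{eq:first} proves the lemma.
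\end{proof}

We finally bound $\zeta$. Let $h$ be the side of the pilot grid, and define $\bar\epsilon$ like $\epsilon_j$ for this grid. Before truncation, and for fixed $X$ and $u$, $\bar q$ is an average of i.i.d.\ variables that are $O(h^{-d})$ and have bounded absolute mean. The same is true of $\bar\Lambda(u)$ given $\bar q$. Such an average has fourth central moment $O((nh^d)^{-2})$, since $nh^d\gtrsim1$. The first average has bias at most $\bar\epsilon$, and the second has conditional bias $O(\int_0^1(\bar\epsilon+|\bar q-q|)du)$. Truncation does not increase the errors, so
\begin{align}\label{eq:zeta}
\E\zeta\lesssim n^{-4s/(2s+d)}+\iint\bar\epsilon(u,x)^4\,dx\,du.
\end{align}

\subsection{Proof of Proposition~\ref{p:1}}\label{sec:p1}

The projections of a bounded function are uniformly bounded, and they converge to it in $L^2$ as the side of the grid tends to $0$. By dominated convergence in $u$ and~\eqref{eq:zeta}, we get $\sup_j\E\delta_j^2\to0$ and $\E\zeta\to0$. The mean of the bound in Lemma~\ref{l:bias} therefore tends to $0$. The bound in Lemma~\ref{l:var} is $O(r_n^2)$ by the choice of $J$. This proves the first claim.

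For the second, write $\wh\psi=\mu^2+\beta_1\mu+\beta_0$, where $\beta_0$ and $\beta_1$ do not involve $\mu$. The norm $\|\beta_1\|_\infty$ is dominated by terms $\Theta(X)$ as above, and these have bounded mean by Lemma~\ref{l:el}. Hence $\sup_t|\wh\Imp(t,\wh\mu)-\wh\Imp(t,\mu)|\leq O_{\P}(1)\sup_{t,X}|\wh\mu-\mu|$. \qed

\subsection{Proof of Proposition~\ref{p:2}}\label{sec:p2}

On each cube, the projections reproduce polynomials and are bounded in supremum norm. Assumption~\ref{as:2} thus gives $\delta_j\lesssim n^{-s/d}2^{-js}$ and $\bar\epsilon\lesssim n^{-s/(2s+d)}$. By Lemmas~\ref{l:var} and~\ref{l:bias} and~\eqref{eq:zeta},
\[
\E\Big[\sup_{t\leq1}|\wh\Imp-\Imp|\Big]\lesssim\Big(\frac{2^{dJ}}{n(J+1)}\Big)^{1/2}+(n^22^{dJ})^{-s/d}+n^{-3s/d}+n^{-4s/(2s+d)}.
\]
If $s\geq d/4$, then $J=0$ and every term is $O(n^{-1/2})$. If $s<d/4$, the first two terms are of order $r_n$ by~\eqref{eq:J}. The last two are $o(r_n)$, because their exponents exceed $3s/(2s+d)$. \qed

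\subsection{Proof of Proposition~\ref{p:3}}\label{sec:p3}

\paragraph{A submodel.}
Take $\lambda^T=\lambda^C=0$. Let $X(t)=V_1$ for $t<1/2$ and $X(t)=V_2$ for $t\geq1/2$, where $V_1$ and $V_2$ are uniform on $[0,1]^d$ and possibly dependent. Let $U$ be uniform on $[0,1]$ and independent of $X$. Put $w=1$ if $U<1/2$ and $w=2$ otherwise. Given $f_1,f_2\in\mathcal C^s(1/2)$, let $Z\in\{-1,1\}$ have mean $f_w(V_w)$ given $(X,U)$, and set $N(t)=I(U\leq t,\,Z=1)$.

Then $q=1$, and $\lambda^N$ equals $(1+f_1)/2$ on the first half of the study and $(1+f_2)/2$ on the second. The law belongs to $\mathcal P_s$, and
\[
\Imp(1,\mu^\circ)=\tfrac1{16}\E\big[(f_1(V_1)+f_2(V_2))^2\big],\qquad A(1)=\tfrac14-\Imp(1,\mu^\circ).
\]
It suffices to treat $\Imp(1,\mu^\circ)$, and we may let the estimator use all of $(V_1,V_2,U,Z)$.

The constant functions $f_1=f_2=1/4$ and $f_1=f_2=1/4+n^{-1/2}$ give samples at bounded Kullback--Leibler divergence, and values of $\Imp$ at distance of order $n^{-1/2}$. Le Cam's two-point argument gives the lower bound $n^{-1/2}$. From now on, $s<d/4$.

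\paragraph{Two priors.}
We fix a large $M$ and then a small $c\in(0,1)$ below. The symbol $C_0\geq1$ denotes constants that depend only on $s$ and $d$ and may change from line to line. In this proof $J$ is the largest integer with $n^24^{dJ}\leq(n^3\log n)^{d/(2s+d)}$. It is again of order $\log n$. Let $k_1=\lceil(Mn)^{1/d}\rceil$ and
\[
a_j=c\,(k_14^j)^{-s},\qquad\sigma=a_0a_J.
\]
For fixed $c$ and $M$, $\sigma$ is of order $r_n$. For $n$ large enough, we also have
\begin{align}\label{eq:cal}
(J+1)a_0\leq1,\qquad n\sigma^2J4^{-dJ}\leq C_0c^4.
\end{align}

Divide $[0,1]^d$ into $K=k_1^d$ equal \emph{boxes}. The \emph{core} of a box is the concentric cube of half its side. Divide each core into $4^d$ equal \emph{cells} of level $0$, each of these into $4^d$ cells of level $1$, and so on up to level $J$. Index the children of a core or cell by $\{1,2,3,4\}^d$. Group them into \emph{pairs} by matching first coordinate $1$ with $3$ and $2$ with $4$, the other coordinates being equal.

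Fix a smooth function with values in $[0,1]$ that equals $1$ on the unit cube and vanishes outside the concentric open cube of side $2$. Translate and rescale it to each cell. For a pair $v$, let $\Psi_v$ be the difference of the functions of its two cells. Their supports do not overlap, so $\Psi_v$ equals $1$ on one cell and $-1$ on the other. At each point and each level, at most $3^d$ of the $\Psi_v$ are nonzero.

Take two copies of this system, called sides $1$ and $2$. Attach independent symmetric signs $\omega_v$ to all pairs of both sides, and define
\[
f_r=\sum_{j=0}^Ja_j\sum_{v\text{ of side $r$ and level $j$}}\omega_v\Psi_v,\qquad r=1,2.
\]
On a cube of side $h$, the levels with $hk_14^j\geq1$ contribute at most $C_0ch^s$. Every other level is within $C_0a_j(hk_14^j)^{\lfloor s\rfloor+1}$ of its Taylor polynomial of degree $\lfloor s\rfloor$, and these errors also sum to at most $C_0ch^s$. Since $|f_r|\leq C_0a_0$, we have $f_r\in\mathcal C^s(1/2)$ for small $c$.

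For $x$ in a core of side $1$, let $v_j(x)$ be the pair containing its cell of level $j$, and put $\xi_j(x)=\omega_{v_j(x)}\Psi_{v_j(x)}(x)\in\{-1,1\}$. Define $v_j(y)$ and $\eta_j(y)$ in the same way on side $2$. For $\theta\in\{-1,1\}$, give $(V_1,V_2)$ the density
\begin{align}\label{eq:g}
g_\theta(x,y)=\frac12\prod_{j=0}^J\big(1+\theta\xi_j(x)\eta_{J-j}(y)\big)+\frac12\prod_{j=0}^{J-1}\big(1-\theta4^{-s}\xi_j(x)\eta_{J-1-j}(y)\big)
\end{align}
if both $x$ and $y$ lie in cores, and $g_\theta(x,y)=1$ otherwise.

For every fixed $\omega$, the pairing makes $\xi_0,\dots,\xi_J$ independent symmetric signs under the uniform law on any core, and likewise for the $\eta_j$. Thus $g_\theta\geq0$ averages to $1$ over any box in either variable. Consequently $V_1$ and $V_2$ are uniform, and the two boxes containing them are independent and uniform. The random choice of $\omega$ defines a prior on $\mathcal P_s$ for each $\theta$. Let $\mathbb Q_\theta$ be the corresponding mixture law of the sample.

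\paragraph{Separation of the priors.}
For $x$ and $y$ in cores,
\[
\E_\omega[g_\theta(x,y)f_1(x)f_2(y)]=\frac\theta2\Big(\sum_{j=0}^Ja_ja_{J-j}-4^{-s}\sum_{j=0}^{J-1}a_ja_{J-1-j}\Big)=\frac\theta2\big((J+1)\sigma-J\sigma\big)=\frac{\theta\sigma}2.
\]
For other $(x,y)$ this mean is zero. The terms $\int f_r^2$ do not depend on $\theta$, so the two prior means of $\Imp(1,\mu^\circ)$ differ by $4^{-d}\sigma/8$.

Changing the signs in one box changes $g_\theta$ and $f_r$ only on an event of probability $1/K$. It thus changes $\Imp(1,\mu^\circ)$ by at most $1/K$. By the Efron--Stein inequality, each prior variance is $O(1/K)=o(\sigma^2)$. An estimator with risk below a small constant times $\sigma$ would therefore identify $\theta$ with probability close to one. It remains to prove that the total variation distance between $\mathbb Q_1$ and $\mathbb Q_{-1}$ is at most $1/2$.

\paragraph{Reduction to trees.}
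Form a bipartite multigraph whose vertices are the boxes of the two sides. Individual $i$ is an edge joining the boxes of $V_{1,i}$ and $V_{2,i}$. The law of this graph depends on neither $\omega$ nor $\theta$. The expected number of cycles with $2l$ edges is at most $K^{2l}n^{2l}K^{-4l}\leq M^{-2l}$. For $M\geq2$, the graph is thus a forest with probability at least $1-2M^{-2}$.

Let $m(i)$ be the number of individuals in the component of $i$. Two individuals share a box with probability at most $2/K$. A union bound over labelled trees on $m$ individuals gives
\begin{align}\label{eq:size}
\P[m(i)\geq m]\leq\frac{n^{m-1}}{(m-1)!}\,m^{m-2}\Big(\frac2K\Big)^{m-1}\leq\Big(\frac{2e}M\Big)^{m-1}.
\end{align}

Given the graph, the data of different components are independent under $\mathbb Q_\theta$, because they involve disjoint sets of signs. Consider a component that is a tree with $m$ individuals. As reference law, let the $V_{r,i}$ be uniform in their boxes, the $U_i$ uniform and the $Z_i$ symmetric, all independent. The data of the component then have density
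\begin{align}\label{eq:p}
p_\theta=\E_\omega\prod_i g_\theta(V_{1,i},V_{2,i})(1+Z_iF_i),\qquad F_i=f_{w_i}(V_{w_i,i}).
\end{align}

Let $D_{r,i}$ be the largest $j$ such that $\Psi_{v_j(V_{r,i})}(V_{r,l})\neq0$ for some $l\neq i$. Set $D_{r,i}=-1$ if there is no such $j$ or if $V_{r,i}$ is not in a core. For $j>D_{r,i}$, the sign of the pair $v_j(V_{r,i})$ can enter~\eqref{eq:p} only through the factor of individual $i$. We call such a sign \emph{private}. Put
\[
\chi_i=(D_{1,i}+D_{2,i}-J+2)_+.
\]

\begin{lemma}\label{l:tree}
On a tree component, $p_\theta\geq2^{-m}$ and $|p_1-p_{-1}|\leq C_0^m\sigma\sum_i\chi_i$.
\end{lemma}

\begin{proof}
All the data are fixed in this proof. Call an individual \emph{active} if both its covariate values lie in cores.

\emph{Step 1: if all $\chi_i$ vanish, then $p_1=p_{-1}$.}
We integrate out the private signs, which can be done separately in each factor of~\eqref{eq:p}. The factor of an inactive individual does not depend on $\theta$. Take an active $i$ with $w_i=2$; the case $w_i=1$ is symmetric. Integrating its private signs on side $1$ restricts both products in~\eqref{eq:g} to $j\leq D_{1,i}$. For these $j$, the equality $\chi_i=0$ gives $J-1-j>D_{2,i}\geq-1$. Hence $\eta_{J-j}$ and $\eta_{J-1-j}$ both exist and are private.

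Write $F_i=F_i^\circ+\sum_{k>D_{2,i}}a_k\eta_k$, where $F_i^\circ$ contains no private sign. Integrating the private signs on side $2$ turns the factor of $i$ into
\[
1+Z_iF_i^\circ+\frac{\theta Z_i}2\sum_{j\leq D_{1,i}}\xi_j\,(a_{J-j}-4^{-s}a_{J-1-j})=1+Z_iF_i^\circ.
\]
This does not depend on $\theta$, as claimed. The $\chi_i$ are integers, so for the second bound of the lemma it now suffices to show that $|p_1-p_{-1}|\leq C_0^m\sigma(1+\sum_i\chi_i)$.

\emph{Step 2: a representation by random links.}
We use the random-cluster expansion of the Ising model~\cite{ES}, based here on the identity
\[
1-\theta4^{-s}\xi\eta=(1-4^{-s})+4^{-s}(1-\theta\xi\eta).
\]
Each active individual independently chooses one of the two products in~\eqref{eq:g}, with equal probabilities. With the first, it links $\xi_j$ to $\eta_{J-j}$ for every $j$, under the constraint $\xi_j\eta_{J-j}=\theta$. With the second, it links $\xi_j$ to $\eta_{J-1-j}$ with probability $4^{-s}$, independently for each $j$, under the constraint $\xi_j\eta_{J-1-j}=-\theta$. We regard a link as joining the two underlying pairs. Then $\prod_ig_\theta(V_{1,i},V_{2,i})$ is the mean, over these choices, of the product over all links of twice the indicator of the constraint.

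The links of one individual are disjoint, so consecutive links along a chain belong to different individuals. A chain of links therefore projects to a non-backtracking walk in the tree of boxes, that is, to a simple path. In particular, the links contain no cycle, and every chain has at most $m$ links. It follows that $\prod_ig_\theta$ is a probability density with respect to the law of $\omega$. We write $\E_\theta$ for the expectation under this density. Given the links, each cluster of linked pairs carries one independent symmetric sign, which determines its $\omega_v$ through the constraints. Since $|F_i|\leq1/2$,
\[
p_\theta=\E_\theta\prod_i(1+Z_iF_i)\geq2^{-m}.
\]

The levels at the two ends of a link sum to $J$ or $J-1$. Suppose that a chain joins level $j$ on side $1$ to level $k$ on side $2$. It has odd length, and $j+k$ is the alternating sum of these level sums along the chain. Hence
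\begin{align}\label{eq:drift}
j+k\geq J-m,\qquad a_ja_k\leq4^{sm}\sigma.
\end{align}
Finally, reversing all signs on side $2$ exchanges $g_1$ and $g_{-1}$ and reverses $f_2$. Therefore
\begin{align}\label{eq:odd}
p_1-p_{-1}=2\sum_S\Big(\prod_{i\in S}Z_i\Big)\,\E_1\prod_{i\in S}F_i,
\end{align}
where $S$ ranges over the sets that contain an odd number of individuals with $w_i=2$.

\emph{Step 3: the terms with $|S|\neq2$.}
Expand $\prod_{i\in S}F_i$ into monomials in $\omega$. Given the links, a monomial has mean zero unless every cluster occurs in it an even number of times. It has an odd number of signs from side $2$, so some cluster must then contain signs of the monomial from both sides. Their levels satisfy~\eqref{eq:drift}. Thus the terms with $|S|=1$ vanish. For $|S|\geq3$, the absolute coefficients of each $F_i$ sum to at most $C_0a_0$, and so
\[
\Big|\E_1\prod_{i\in S}F_i\Big|\leq C_0m^2(C_0a_0)^{|S|-2}\sum_{\substack{0\leq j,k\leq J\\ j+k\geq J-m}}a_ja_k\leq C_0^m(J+1)a_0\sigma\leq C_0^m\sigma,
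\]
by~\eqref{eq:cal}.

\emph{Step 4: the terms with $|S|=2$.}
Let $S=\{l,l'\}$ with $w_l=1$ and $w_{l'}=2$. Pairs $v$ and $v'$ contribute to $\E_1[F_lF_{l'}]$ only if $\Psi_v(V_{1,l})\Psi_{v'}(V_{2,l'})\neq0$ and they can be joined by a chain. Such a chain uses one link of each individual on the unique path between the boxes of $V_{1,l}$ and $V_{2,l'}$. The moment vanishes unless all these individuals are active.

Suppose that the path contains an individual $i\notin\{l,l'\}$. Each end of the link of $i$ is $v$, or $v'$, or an end of a link of another individual. Its levels $(j,k)$ therefore satisfy $j\leq D_{1,i}$, $k\leq D_{2,i}$ and $j+k\in\{J-1,J\}$. There are at most $2\chi_i$ such links, and each extends to at most $2^m$ chains along the path. By~\eqref{eq:drift}, $|\E_1[F_lF_{l'}]|\leq C_0^m\sigma\chi_i$.

Otherwise, since the path has odd length, it consists of $l$ alone or of $l'$ alone. Say it is $l'$; the other case is symmetric. Only the signs $\xi_j$ and $\eta_k$ of $l'$ contribute. The moment $\E_1[\xi_j\eta_k]$ equals $1/2$ if $j+k=J$, equals $-4^{-s}/2$ if $j+k=J-1$, and vanishes otherwise. Hence $\E_1[\xi_jF_{l'}]=0$ for $j<J$, and $\E_1[\xi_JF_{l'}]=a_0/2$. The coefficient of $\xi_J$ in $F_l$ is at most $a_J$ in absolute value, so $|\E_1[F_lF_{l'}]|\leq\sigma$.

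Summing over the at most $2^m$ sets in~\eqref{eq:odd} completes the proof of the lemma.
\end{proof}

\paragraph{End of the proof.}
Under the reference law, $D_{1,i}$ and $D_{2,i}$ are independent. The support of a function $\Psi_v$ of level $j$ fills at most a fraction $C_04^{-dj}$ of its box. Hence $\P[D_{r,i}=j]\leq C_0m4^{-dj}$ for $-1\leq j\leq J$, and
\[
\E\chi_i^2\leq C_0m^2\sum_{j,k=-1}^J(j+k-J+2)_+^2\,4^{-d(j+k)}\leq C_0m^2J4^{-dJ}.
\]
By Lemma~\ref{l:tree}, the squared Hellinger distance on a tree component satisfies
\[
\int(\sqrt{p_1}-\sqrt{p_{-1}})^2\leq2^m\int(p_1-p_{-1})^2\leq C_0^m\sigma^2J4^{-dJ}.
\]
Choose $M$ so large that $2M^{-2}\leq1/4$ and that, by~\eqref{eq:size}, $\E[C_0^{m(i)}]\leq2C_0$ for this last constant $C_0$. The squared Hellinger distance is subadditive over independent components, and the Hellinger distance bounds the total variation distance. Averaging over the graph and using~\eqref{eq:cal}, we obtain
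\[
\|\mathbb Q_1-\mathbb Q_{-1}\|_{\mathrm{TV}}\leq\frac14+\big(2C_0\,n\sigma^2J4^{-dJ}\big)^{1/2}\leq\frac12
\]
for $c$ small enough. Since $\sigma$ is of order $r_n$, the proposition follows. \qed

\end{document}
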